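# Controlling the Severity of Type II Errors in High-Dimensional Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple testing procedures come with finite-sample guarantees on type I errors, whereas the available guarantees on type II errors assume that no signal is small or that a mixture model is correct. This paper shows that weighting each type II error by its severity removes the need for such assumptions, and determines when this can be done efficiently. For $m$ Gaussian statistics with mean squared correlation at most $1/n$, we give a procedure that, for every mean vector, captures a prescribed share of the total severity with prescribed probability. Once the total severity exceeds a critical value, it makes no more discoveries than an oracle thresholding rule that captures a slightly larger share. No valid procedure can guarantee this below that value. The critical value is of order $m/\sqrt n$ if and only if the severity function vanishes at the null like an even power. For any other power $p$ it is of order $m/(\log n)^{p/2}$. When the correlation matrix is known, the guarantee extends to arbitrary rankings of the hypotheses, and for quadratic severity the critical value is of the order of its Frobenius norm.

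**Keywords:** False negative control; Honest inference; Multiple testing; Oracle procedure; Severity function; Dependence

## 1. Introduction

An investigator who screens thousands of genes or brain regions wants to know whether the reported list is reliable and whether it contains most of what there was to find. Since Benjamini and Hochberg (1995), the first question has had answers that hold in finite samples, whatever the unknown effects are. The second has no comparable answer. Type II errors are usually made small under an assumed model, and the user receives no guarantee about them.

He, Sarkar and Zhao (2015) argued that these errors should be weighted by their size. Let us first recall their approach. For testing $H_i:\mu_i=0$, $i=1,\dots,m$, with a rule $\boldsymbol\delta\in\{0,1\}^m$, they charged a constant for each false discovery and $s(\mu_i)$ for each missed signal. The *severity function* $s$ vanishes at zero. Examples are the linear severity $|\mu|$ of Duncan (1965) and the quadratic severity $\mu^2$. Extending Sun and Cai (2007), they showed that thresholding the generalized local fdr,
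$$
T_i(\mathbf X)=\frac{P(\mu_i=0\mid\mathbf X)}{P(\mu_i=0\mid \mathbf X)+E[s(\mu_i)\mid\mathbf X]},
$$
minimizes a weighted false non-discovery rate subject to a bound on a weighted false discovery rate. Their procedure is an oracle, since it needs the distribution of the means. They left open how to proceed from data alone, and how much the choice of $s$ matters.

We take up these questions for the type II errors themselves. Suppose that
$$
\mathbf X\sim N_m(\boldsymbol\mu,\Sigma),
$$
where $\boldsymbol\mu\in\mathbb R^m$ is arbitrary and $\Sigma$ is a correlation matrix. Define the total severity and the *missed severity proportion* by
$$
S=\sum_{i=1}^m s(\mu_i),\qquad \mathrm{MSP}(\boldsymbol\delta)=\frac1S\sum_{i=1}^m(1-\delta_i)s(\mu_i),
$$
with $0/0=0$. Given $\beta,\gamma\in(0,1)$, a possibly randomized procedure is *honest* over a class of correlation matrices if
$$
P_{\boldsymbol\mu,\Sigma}\{\mathrm{MSP}(\boldsymbol\delta)>\beta\}\le\gamma\quad\text{for all }\boldsymbol\mu\in\mathbb R^m\text{ and all }\Sigma\text{ in the class.}\tag{1.1}
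$$
With $s(\mu)=\mu^2$ and $\beta=\gamma=0.05$, for instance, the user is 95% confident that the list carries at least 95% of the signal energy. Rejecting everything is honest, so the problem is to keep the number of rejections $R(\boldsymbol\delta)=\sum_i\delta_i$ small.

The closest earlier work controls unweighted false negatives. Cai and Sun (2017) did so asymptotically in a two-group model, and Jeng, Zhang and Tzeng (2019) under block dependence. Jeng, Hu, Sun and Li (2024) allowed general Gaussian dependence, with an asymptotic guarantee that requires the smallest non-zero mean to diverge. Some restriction is unavoidable there: we will see that without weights, (1.1) forces $(1-\beta)m$ rejections at every $\boldsymbol\mu$.

Severity weights change this. We construct an honest procedure that matches the oracle once $S$ exceeds a critical value, with no condition on the size, sparsity or arrangement of the individual signals. We also determine the order of that value. Under independence it is $\sqrt m$ for the quadratic severity and $m/\sqrt{\log m}$ for the linear one. The choice of $s$ therefore matters a great deal, and it matters through the behavior of $s$ at the origin.

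The paper is organized as follows. Section 2 states the main theorem, develops the procedures and proves their optimality. Section 3 treats the quadratic severity, for which we give an explicit procedure and a lower bound for each individual correlation matrix. Section 4 contains concluding remarks, including the sources of the techniques used.

## 2. Optimal Honest Rules

In this section we (i) define the critical severity and state its order; (ii) construct a procedure attaining it when $\Sigma$ is unknown; (iii) extend the procedure to arbitrary rankings when $\Sigma$ is known; and (iv) prove the matching lower bounds.

We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, $\Phi$ for the standard normal cdf, and $\bar\Phi=1-\Phi$. The constants $c,C>0$ may depend on $s$, the levels and the tuning constants, but never on $m$, $n$, $\boldsymbol\mu$ or $\Sigma$.

### 2.1 The critical severity

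We first show why weights are needed.

**Proposition 2.1.** *Let $s(\mu)=\mathbf 1(\mu\ne0)$ and let $\Sigma$ be non-singular. Every honest procedure satisfies $P_{\boldsymbol\mu,\Sigma}\{R\ge(1-\beta)m\}\ge1-\gamma$ at every $\boldsymbol\mu$.*

**Proof.** If $\boldsymbol\mu$ has no zero coordinate, then $\mathrm{MSP}=1-R/m$ and the claim is (1.1). Such vectors are dense, and $N_m(\boldsymbol\mu,\Sigma)$ is continuous in $\boldsymbol\mu$ in total variation. ∎

From now on, $s$ is continuous, vanishes only at zero, and is non-decreasing as $\mu$ moves away from zero. We also assume that, for some $A\ge1$,
$$
s(\mu)\le C(1+|\mu|)^A,\qquad s(\mu+1)/s(\mu)\to1\quad\text{as }|\mu|\to\infty .
$$
We say that $s$ has *order* $p>0$ if $s(\mu)/|\mu|^p$ has a positive finite limit $c_0$ as $\mu\to0$. It has *even order* if this holds with $p\in\{2,4,\dots\}$. A severity function need not have an order.

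Dependence is measured by $D=(\sum_{i,j}\Sigma_{ij}^2)^{1/2}$. For integers $1\le n\le m$, let
$$
\mathcal C_{m,n}=\{\Sigma: D^2/m^2\le1/n\}.
$$
Thus $n$ is an effective number of tests. Independence corresponds to $n=m$, and every correlation matrix belongs to $\mathcal C_{m,1}$.

For a closed interval $I$, possibly empty or unbounded, let $\boldsymbol\delta^I$ reject $H_i$ when $X_i\notin I$. Under independence, the oracle of He et al. (2015) is such a rule, and so is the rule with the shortest expected list among all procedures (Corollary 2.1).

**Definition 2.1.** Let $0<\epsilon<\beta$. A procedure $\boldsymbol\delta$ is *$\epsilon$-efficient* at $(\boldsymbol\mu,\Sigma)$ if, for every interval $I$,
$$
P_{\boldsymbol\mu,\Sigma}\big\{\mathrm{MSP}(\boldsymbol\delta^I)\le\beta-\epsilon\ \text{ and }\ R(\boldsymbol\delta)>R(\boldsymbol\delta^I)\big\}\le\epsilon .
$$
The *critical severity* $S^*=S^*(m,n,\epsilon)$ is the infimum of all $t$ for which some procedure is honest over $\mathcal C_{m,n}$ and is $\epsilon$-efficient whenever $S\ge t$ and $\Sigma\in\mathcal C_{m,n}$.

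The competing interval may be chosen with full knowledge of $\boldsymbol\mu$ and $\Sigma$. Our main result is the following.

**Theorem 2.1.** *There is an $\epsilon_0=\epsilon_0(s,\beta,\gamma)>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0)$, the following hold as $n\to\infty$, uniformly in $m\ge n$.*

*(i) If $s$ has even order, then $S^*\asymp m/\sqrt n$.*

*(ii) If $s$ has an order $p$ that is not an even integer, then $S^*\asymp m/(\log n)^{p/2}$.*

*(iii) If $s$ does not have even order, then $S^*/(m/\sqrt n)\to\infty$, although $S^*/m\to0$.*

**Remark 2.1.** Parts (i) and (iii) characterize the severity functions that attain the best possible rate. The lower bounds apply to all procedures, even those that know $\Sigma$. At the vectors used to prove them, an honest procedure must reject a fixed fraction of all hypotheses, while the oracle rejects an arbitrarily small fraction.

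### 2.2 The data-driven procedure

Let $\tau_n=n^{-1/2}$ if $s$ has even order, and $\tau_n=(\log 2n)^{-p/2}$ if it has another order $p$. If $s$ has no order, $\tau_n$ denotes some sequence tending to zero, which may depend on the tuning constants.

For a bandwidth $h\in(0,1]$ and a function $\hat s$ to be chosen, put
$$
g(t)=\sum_{i=1}^m s(\mu_i)\phi_h(t-X_i),\qquad
\hat g(t)=\sum_{i=1}^m\hat s\Big(X_i+\frac{X_i-t}{h^2}\Big)\phi_h(t-X_i).
$$
The function $g$ describes where the severity lies along the axis of the observations, and $\hat g$ is its estimator.

**Proposition 2.2.** *Given $h$ and $\eta\in(0,1)$, one can choose $\hat s$ and a number $K=Cm\tau_n$ such that, for all $\boldsymbol\mu$ and all $\Sigma\in\mathcal C_{m,n}$,*
$$
E\int|\hat g(t)-g(t)|\,dt\le\eta S+K .
$$

The proof rests on two lemmas. The first estimates $s(\mu)$ with small relative bias, so that the many null coordinates do not swamp the signals.

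**Lemma 2.1.** *Fix $\sigma\ge1$ and $\eta\in(0,1)$. For each $n$ there are a function $\hat s$ and a number $M\ge1$ such that, with $V\sim N(\mu,\sigma^2)$ and $F(\mu)=E\hat s(V)$:*

*(a) $E|\hat s(V)-s(\mu)|\le\eta s(\mu)$ for $|\mu|>M$;*

*(b) $|F(\mu)-s(\mu)|\le\eta s(\mu)+C\tau_n$ for all $\mu$;*

*(c) $M^2E\{\hat s(V)-s(\mu)\}^2\le Cn^{1/4}$ for $|\mu|\le M$.*

*If $s$ has even order, then $\hat s$ and $M$ do not depend on $n$, the term $C\tau_n$ is absent from (b), and $F'(\mu)^2\le Cs(\mu)$ for $|\mu|\le M$.*

**Proof.** Our assumptions give $s(\mu+y)/s(\mu)\to1$ as $|\mu|\to\infty$ for each $y$, and $s(\mu+y)\le Ce^{C|y|}s(\mu)$ for $|\mu|\ge1$. By dominated convergence,
$$
E|s(V)-s(\mu)|=o(s(\mu))\quad\text{as }|\mu|\to\infty.\tag{2.1}
$$

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $d=s-s*\phi_\sigma$. By (2.1), for large $M_0$ the compactly supported continuous function $d_0(\mu)=d(\mu)\chi(\mu/M_0)$ satisfies $|d-d_0|\le\eta s/4$.

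If $s$ has order $p$, we modify $d_0$. The function $s(\mu)\chi(\mu/M_0)-c_0|\mu|^p\chi(\mu)$ is $o(s(\mu))$ at the origin. Cutting it off near the origin and mollifying the rest changes it by at most $\eta s/4$. Since $s*\phi_\sigma$ is smooth, we may therefore take $d_0$ to be $c_0|\mu|^p\chi(\mu)$ plus a smooth compactly supported function. In all cases $|d-d_0|\le\eta s/2$.

Let $\psi$ have Fourier transform $\mathcal F\psi=\chi$. It integrates to one and its higher moments vanish. For $T\ge1$, put $\psi_T(\mu)=T\psi(T\mu)$ and $r_T=d_0-d_0*\psi_T$. Define $u$ by
$$
\mathcal Fu(y)=e^{\sigma^2y^2/2}\chi(y/T)\,\mathcal Fd_0(y),
$$
so that $u*\phi_\sigma=d_0*\psi_T$. With $\hat s=s+u$ we have $F-s=(d_0-d)-r_T$. Bounding the $L^1$ norms of $\mathcal Fu$ and its derivative gives
$$
|u(v)|\le B/(1+|v|),\qquad B=Ce^{3\sigma^2T^2}\ge1 .
$$
Hence $E|u(V)|\le CB/(1+|\mu|)$. Since $s$ is bounded below on $|\mu|\ge1$, (2.1) shows that (a) holds with $M$ a large constant multiple of $B$.

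For $|\mu|\le M$ we have $E\{\hat s(V)-s(\mu)\}^2\le CM^{2A}$. So (c) holds with $T^2=1+(\log n)/\{24\sigma^2(A+1)\}$.

For (b), uniform continuity gives $\|r_T\|_\infty\to0$. If $s$ has order $p$, then $d_0(\mu+y)$ is within $C|y|^p$ of its Taylor polynomial in $y$ of degree $\lceil p\rceil-1$, uniformly in $\mu$. The vanishing moments of $\psi$ then give $\|r_T\|_\infty\le CT^{-p}$. This proves the lemma except for even order.

For even $p$ the function $d_0$ is smooth, so $r_T$ and each of its derivatives tend to zero uniformly as $T\to\infty$. Note that $\psi(0)>0$, and let $P_T$ be the Taylor polynomial of $r_T/\psi$ at zero of degree $p-1$. Its coefficients tend to zero, and $r_T-P_T\psi$ vanishes to order $p$ at zero. Therefore
$$
|r_T-P_T\psi|\le o(1)\min(|\mu|^p,1)\le\eta s/2
$$
for a large fixed $T$. The Fourier transform of $P_T\psi$ is smooth and compactly supported, so we can add a Schwartz function to $u$ to make $u*\phi_\sigma=d_0*\psi_T+P_T\psi$. Then $|F-s|\le\eta s$, and (a) and (c) hold with a constant $M$. Finally, $F$ is smooth and $O(|\mu|^p)$ at zero. Thus $F'^2=O(|\mu|^{2p-2})=O(s)$ on $[-M,M]$. ∎

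**Lemma 2.2.** *Let $\mathbf Z\sim N_m(0,\Sigma)$, let $k_i=k_i(Z_i)$ satisfy $Ek_i^2\le v$, and put $a_i=E(k_iZ_i)$. For every index set $J$, $\operatorname{Var}(\sum_{i\in J}k_i)\le\sum_{i\in J}\omega_i$, with either of the choices*
$$
\omega_i=v\sum_j|\Sigma_{ij}|\qquad\text{or}\qquad\omega_i=Da_i^2+v\sum_j\Sigma_{ij}^2 .
$$
*For $\Sigma\in\mathcal C_{m,n}$, the sums $\sum_i\omega_i$ are at most $vm^2/\sqrt n$ and $D\sum_ia_i^2+vD^2$, respectively.*

**Proof.** By Mehler's formula, $\operatorname{Cov}(k_i,k_j)=\sum_{l\ge1}\Sigma_{ij}^la_{il}a_{jl}$, where the $a_{il}$ are the orthonormal Hermite coefficients of $k_i$. Here $a_{i1}=a_i$ and $\sum_la_{il}^2\le v$. The whole series is at most $v|\Sigma_{ij}|$ in absolute value, and the part with $l\ge2$ is at most $v\Sigma_{ij}^2$. By the Cauchy–Schwarz inequality, $\sum_{i,j\in J}\Sigma_{ij}a_ia_j\le D\sum_{i\in J}a_i^2$ and $\sum_{i,j}|\Sigma_{ij}|\le mD$. ∎

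**Proof of Proposition 2.2.** Take $\hat s$ from Lemma 2.1, with $\sigma^2=1+h^{-2}$ and $\eta/2$ in place of $\eta$. Let $f=\phi_{\sqrt{1+h^2}}$. Completing the square shows that, for $X\sim N(\mu,1)$, $V\sim N(\mu,\sigma^2)$ and any integrable $\Psi$,
$$
E\Big[\Psi\Big(X+\frac{X-t}{h^2}\Big)\phi_h(t-X)\Big]=f(t-\mu)\,E\Psi(V).\tag{2.2}
$$
Let $k_i(t)$ be the $i$th summand of $\hat g(t)-g(t)$, and let $J=\{i:|\mu_i|\le M\}$.

For $i\notin J$, (2.2) and (a) give $\int E|k_i(t)|dt\le\eta s(\mu_i)/2$. For $i\in J$, (2.2) and (b) give $\int|Ek_i(t)|dt\le\eta s(\mu_i)/2+C\tau_n$. It remains to bound
$$
\Omega=\int\Big\{\operatorname{Var}\sum_{i\in J}k_i(t)\Big\}^{1/2}dt .
$$
Put $w(t)=\max_{|\mu|\le M}f(t-\mu)^{1/2}$, so that $\int w\le CM$. Since $\phi_h^2\le\phi_h/h$, (2.2) and (c) give $Ek_i(t)^2\le Cn^{1/4}M^{-2}w(t)^2$ for $i\in J$. The first choice in Lemma 2.2 yields $\Omega\le Cmn^{-1/8}$. This suffices unless $s$ has even order.

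For even order, $M$ is constant and $Ek_i(t)^2\le Cw(t)^2$. Differentiating (2.2) with respect to the mean gives
$$
E\{k_i(t)(X_i-\mu_i)\}=F'(\mu_i)f(t-\mu_i)-\{F(\mu_i)-s(\mu_i)\}f'(t-\mu_i).
$$
The square of this quantity is at most $Cs(\mu_i)w(t)^2$. The second choice in Lemma 2.2 now yields
$$
\Omega\le C(\sqrt{DS}+D)\le\eta S/2+Cm/\sqrt n .\qquad∎
$$

We can now define the procedure. Set
$$
\rho=\min(\gamma,\epsilon/2),\qquad\eta=\rho\epsilon/16,\qquad\kappa=\Phi^{-1}(1-\eta/2),\qquad h=\eta/(2\kappa),
$$
and take $\hat g$ and $K$ from Proposition 2.2. Let $\hat S=\int\hat g$, and let $I^+$ be the interval $I$ widened by $\kappa h$ on each side.

**Definition 2.2 (The Data-Driven Procedure).** Call $I$ *certified* if it is empty or if
$$
\int_{I^+}\hat g(t)\,dt+2K/\rho\le(\beta-\epsilon/2)\hat S .
$$
The procedure $\hat{\boldsymbol\delta}$ finds a certified interval containing the largest number of the $X_i$, and rejects the hypotheses outside it.

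**Theorem 2.2.** *For all $m\ge n\ge1$, the procedure $\hat{\boldsymbol\delta}$ is honest over $\mathcal C_{m,n}$. It is $\epsilon$-efficient whenever $\Sigma\in\mathcal C_{m,n}$ and $S\ge K/\eta=Cm\tau_n$.*

**Proof.** Let $\Delta=\int|\hat g-g|$ and $L(I)=\sum_is(\mu_i)\mathbf 1(X_i\in I)$. By Markov's inequality, the event $\mathcal E=\{\Delta\le(\eta S+K)/\rho\}$ has probability at least $1-\rho$. Also $|\hat S-S|\le\Delta$.

If $X_i\in I$, then $\int_{I^+}\phi_h(t-X_i)dt\ge1-\eta$. Hence $L(I)\le\int_{I^+}g+\eta S$. On $\mathcal E$, every non-empty certified interval therefore satisfies
$$
L(I)\le(\beta-\epsilon/2)S+2\Delta-2K/\rho+\eta S\le(\beta-\epsilon/2+3\eta/\rho)S\le\beta S .
$$
This proves honesty.

Now fix $I$. If $X_i$ is farther than $2\kappa h$ from $I$, then $\int_{I^+}\phi_h(t-X_i)dt\le\eta$. The probability that $X_i$ lies outside $I$ but within $2\kappa h$ of it is at most $4\kappa h/\sqrt{2\pi}\le\eta$. So $E(\int_{I^+}g-L(I))_+\le2\eta S$, and the event
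$$
\mathcal E'=\Big\{\int_{I^+}g\le L(I)+2\eta S/\rho\Big\}
$$
has probability at least $1-\rho$. On $\mathcal E\cap\mathcal E'$, if $L(I)\le(\beta-\epsilon)S$, then
$$
\int_{I^+}\hat g+\frac{2K}\rho-\Big(\beta-\frac\epsilon2\Big)\hat S\le-\frac{\epsilon S}2+\frac{4\eta S}\rho+\frac{4K}\rho=\frac4\rho(K-\eta S)\le0 .
$$
Thus $I$ is certified and $R(\hat{\boldsymbol\delta})\le R(\boldsymbol\delta^I)$. The exceptional probability is at most $2\rho\le\epsilon$. ∎

Theorem 2.2 gives all the upper bounds in Theorem 2.1. It also gives a comparison with all procedures in the mixture model.

**Corollary 2.1.** *Let $\Sigma$ be the identity, let $s$ have even order, and let $\epsilon<\beta/2$. Suppose that the $\mu_i$ are i.i.d. from $G=G_m$, with*
$$
\sqrt m\int s\,dG\to\infty,\qquad\int s^2dG=o\Big\{m\Big(\int s\,dG\Big)^2\Big\}.
$$
*Consider the constraint $E\sum_i(1-\delta_i)s(\mu_i)\le(\beta-2\epsilon)ES$. Let $\boldsymbol\delta^{\rm or}$ be either the generalized local fdr rule with any threshold meeting it, or the Neyman–Pearson rule minimizing $ER$ among all procedures meeting it. Then*
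$$
\liminf_{m\to\infty}P\{R(\hat{\boldsymbol\delta})\le R(\boldsymbol\delta^{\rm or})\}\ge1-\epsilon .
$$

**Proof.** The first rule accepts when the convex function $\int s(\mu)e^{\mu x-\mu^2/2}dG(\mu)$ is below a constant, so it is an interval rule.

The second accepts when $\int\{s(\mu)-c\}\phi(x-\mu)dG(\mu)<0$, for some $c$. The function $s-c$ has at most two sign changes, in the order $+,-,+$ if there are two. The Gaussian kernel does not increase the number of sign changes, and preserves their order when the number is unchanged (Karlin, 1968). So this is also an interval rule, up to a null set. If the integral vanishes identically, we take any interval of the right probability.

By Chebyshev's inequality, $S/ES\to1$ in probability and $\mathrm{MSP}(\boldsymbol\delta^{\rm or})\le\beta-2\epsilon+o_P(1)$. Now apply Theorem 2.2 conditionally on $\boldsymbol\mu$. ∎

**Remark 2.2.** If the non-zero means have a fixed distribution with $\int s^2<\infty$, the corollary only requires their proportion to be of larger order than $m^{-1/2}$. Unlike in Jeng et al. (2024), they may be bounded and may accumulate at zero. Note also that the proof of honesty covers all certified intervals at once. The criterion can therefore be used to certify the list produced by another thresholding method, such as that of Benjamini and Hochberg (1995).

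### 2.3 Arbitrary rankings

Under dependence, the oracle of He et al. (2015) uses all of $\mathbf X$ to rank each hypothesis. We now allow any ranking, assuming that $\Sigma$ is known.

Fix any $h>0$, let $\sigma^2=1+h^{-2}$, and draw $\boldsymbol\xi\sim N_m(0,\Sigma)$ independently of $\mathbf X$. Then
$$
\mathbf U=\mathbf X+h\boldsymbol\xi\sim N_m(\boldsymbol\mu,(1+h^2)\Sigma),\qquad\mathbf V=\mathbf X-\boldsymbol\xi/h\sim N_m(\boldsymbol\mu,\sigma^2\Sigma)
$$
are independent. Using $\mathbf U$ in place of $\mathbf X$ amounts to dividing the sample size by $1+h^2$.

Rank the hypotheses by any method applied to $\mathbf U$, for example by the generalized local fdr under an arbitrarily dependent prior. Relabel them so that the ranking is $1,\dots,m$. The best cut-off for someone who knows $\boldsymbol\mu$ is
$$
k^*(\beta)=\min\Big\{k\ge0:\sum_{i>k}s(\mu_i)\le\beta S\Big\}.
$$

**Theorem 2.3.** *Let $\Sigma\in\mathcal C_{m,n}$ be known. For every ranking method there is a data-driven cut-off $\hat k$ such that rejecting the first $\hat k$ hypotheses is honest, and $P\{\hat k>k^*(\beta-\epsilon)\}\le\epsilon$ whenever $S\ge Cm\tau_n$. The constant $C$ does not depend on the ranking method.*

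We need the following maximal inequality.

**Lemma 2.3.** *Let $\mathbf Z,\mathbf Z'$ be independent $N_m(0,\Sigma)$. Suppose that $\operatorname{Var}\{\sum_{i\in J}k_i(Z_i)\}\le\sum_{i\in J}\omega_i$ for all $J$, and put $Y_i=E[k_i(Z_i/\sqrt3+\sqrt{2/3}\,Z_i')\mid\mathbf Z]$. Then*
$$
E\max_k\Big|\sum_{i>k}(Y_i-EY_i)\Big|\le C\Big(\sum_i\omega_i\Big)^{1/2}.
$$

**Proof.** The Gaussian averaging operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ (Nelson, 1973). Hence $E\{\sum_{i\in J}(Y_i-EY_i)\}^4\le(\sum_{i\in J}\omega_i)^2$. By Billingsley (1999, Theorem 10.2), if this bound holds for all intervals of indices, then the maximal partial sum exceeds $y$ in absolute value with probability at most $C(\sum_i\omega_i)^2/y^4$. Integrate over $y$. ∎

**Proof of Theorem 2.3.** Condition on $\mathbf U$, and keep the values of $\rho$ and $\eta$ above. Take $\hat s$ from Lemma 2.1 with $\sqrt3\sigma$ and $\eta/2$, and put $Y_i=(\hat s*\phi_{\sqrt2\sigma})(V_i)$. The variables $Y_i-s(\mu_i)$ have the form in Lemma 2.3, with $k_i(z)=\hat s(\mu_i+\sqrt3\sigma z)-s(\mu_i)$.

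Let $\Delta=\max_{k\ge0}|\sum_{i>k}\{Y_i-s(\mu_i)\}|$. By Jensen's inequality and parts (a) and (b) of Lemma 2.1, the coordinates with $|\mu_i|>M$ and the biases of the others contribute at most $\eta S/2+Cm\tau_n$ to $E\Delta$.

For the remaining centered terms, use Lemmas 2.2 and 2.3. They contribute at most $Cmn^{-1/8}$ in general. For even order, $a_i=\sqrt3\sigma F'(\mu_i)$, and they contribute at most $C(\sqrt{DS}+D)$. Thus $E\Delta\le\eta S+K$ for some $K=Cm\tau_n$.

Let $\hat k$ be the smallest $k$ such that $k=m$ or
$$
\sum_{i>k}Y_i+2K/\rho\le(\beta-\epsilon/2)\sum_iY_i .
$$
On $\{\Delta\le(\eta S+K)/\rho\}$, the two calculations in the proof of Theorem 2.2 show that $\hat k\ge k^*(\beta)$, and that $\hat k\le k^*(\beta-\epsilon)$ if $S\ge K/\eta$. ∎

### 2.4 Optimality

The lower bounds come from hiding severity in effects that cannot be told apart from zero. We write $[a]$ for the unit mass at $a$ and $\mathrm{TV}$ for total variation distance. We use the standard bound $\mathrm{TV}(P^N,Q^N)\le\{N\chi^2(P,Q)/2\}^{1/2}$.

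**Lemma 2.4.** *Let the observations be independent, and let $\boldsymbol\delta$ be honest, with fractional decisions $\delta_i\in[0,1]$ allowed. Let $B$ be a set of $N$ indices, and fix the means outside $B$, with total severity $S_0$. Write $E_j$ for expectation when the means in $B$ are i.i.d. from $G_j$, $j=0,1$. Put $\lambda=N\int s\,dG_1\in(0,\infty)$ and $dG_1^s=s\,dG_1/\int s\,dG_1$. Then*
$$
E_0\Big[\frac1N\sum_{i\in B}\delta_i\Big]\ge(1-\gamma)\Big(1-\beta-\frac{\beta S_0}\lambda\Big)-e_1-e_2-e_3,
$$
*where*
$$
e_1=\frac{(N\int s^2dG_1)^{1/2}}{\lambda},\qquad e_2=\int|\mu|\,d(G_1+G_1^s),\qquad e_3=\mathrm{TV}\{(G_0*\phi)^N,(G_1*\phi)^N\}.
$$

**Proof.** We may assume that $1-\beta-\beta S_0/\lambda\ge0$. Let $S_B=\sum_{i\in B}s(\mu_i)$. By honesty, with probability at least $1-\gamma$,
$$
\sum_{i\in B}\delta_is(\mu_i)\ge(1-\beta)S_B-\beta S_0 .
$$
The left side is always non-negative, and $E_1|S_B/\lambda-1|\le e_1$. Hence
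$$
\frac1N\sum_{i\in B}\frac{E_1[\delta_is(\mu_i)]}{\int s\,dG_1}\ge(1-\gamma)\Big(1-\beta-\frac{\beta S_0}\lambda\Big)-e_1 .
$$
The $i$th summand is the expectation of $\delta_i$ when the law of $\mu_i$ alone is changed to $G_1^s$. Since $\mathrm{TV}\{N(\mu,1),N(0,1)\}\le|\mu|$, it is at most $E_1\delta_i+e_2$. Passing from $E_1$ to $E_0$ costs at most $e_3$. ∎

**Lemma 2.5.** *Let $\theta\in(0,1]$ and $\zeta=(1-\gamma)(1-\beta)\theta/8$. Let $G_0,G_1$ depend on $n$, and put $\lambda_j=n\int s\,dG_j$. Suppose that, as $n\to\infty$,*
$$
\lambda_0\le(1-\theta)\lambda_1,\qquad\lambda_1\to\infty,\qquad\lambda_1=o(n),\qquad n\int s^2d(G_0+G_1)=o(\lambda_1^2),
$$
*and that $\limsup(e_2+e_3)\le\zeta$, where $e_3$ is computed with $N=n$. Then there is an $\epsilon_0(\theta,\beta,\gamma)>0$ such that, for $\epsilon<\epsilon_0$, all large $n$ and all $m\ge n$,*
$$
S^*\ge\frac{1-\beta}{4\beta}\cdot\frac{m\lambda_1}n .
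$$

**Proof.** Let $q=\lfloor m/n\rfloor$, so that $nq\ge m/2$. Form $n$ independent blocks of $q$ perfectly correlated coordinates, with a common mean in each block. Let the remaining coordinates be independent nulls. This $\Sigma$ belongs to $\mathcal C_{m,n}$, because $nq^2+m-nq\le qm\le m^2/n$. Averaging an honest $\boldsymbol\delta$ within blocks gives an honest fractional procedure for $n$ independent observations.

Fix a large number $b$. Give the mean $b$ to
$$
k=\Big\lceil\frac{(1-\beta)(1-\theta/2)\lambda_1}{\beta s(b)}\Big\rceil
$$
blocks, and let $B$ consist of the other $N=n-k$. Then $k\to\infty$, $k=o(n)$ and $S_0=ks(b)$. Draw the means in $B$ from $G_0$. Lemma 2.4 shows that the expected fraction of $B$ rejected is at least
$$
(1-\gamma)(1-\beta)\theta/2-\zeta-o(1)=3\zeta-o(1).
$$
For large $n$ we thus have $E_0R(\boldsymbol\delta)\ge\zeta m$, and so $P_0\{R(\boldsymbol\delta)>\zeta m/2\}\ge\zeta/2$.

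Now take $I=[-b/2,b/2]$. Since $\int s\,dG_0\to0$, $G_0$ converges weakly to $[0]$, and $E_0R(\boldsymbol\delta^I)\le\{2\bar\Phi(b/2)+o(1)\}m$. By Chebyshev's inequality, $S_B\le\lambda_0+o_P(\lambda_1)$. Hence
$$
\mathrm{MSP}(\boldsymbol\delta^I)\le\beta'+\bar\Phi(b/2)+o_P(1),\qquad\beta'=\frac{\beta(1-\theta)}{\beta(1-\theta)+(1-\beta)(1-\theta/2)}<\beta .
$$
Choose $b$ so that $\bar\Phi(b/2)<\min\{\zeta^2/32,(\beta-\beta')/2\}$. By Markov's inequality, $P_0\{R(\boldsymbol\delta^I)>\zeta m/2\}\le\zeta/8+o(1)$. For large $n$, with probability at least $\zeta/4$ we therefore have both
$$
R(\boldsymbol\delta)>R(\boldsymbol\delta^I)\qquad\text{and}\qquad\mathrm{MSP}(\boldsymbol\delta^I)\le\beta-(\beta-\beta')/2 .
$$
The same is then true at some fixed $\boldsymbol\mu$ in the support of the prior. There, $\boldsymbol\delta$ is not $\epsilon$-efficient for $\epsilon<\epsilon_0=\min\{\zeta/4,(\beta-\beta')/2\}$. Finally, $S\ge qS_0\ge(1-\beta)m\lambda_1/(4\beta n)$. ∎

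**Proof of Theorem 2.1.** Only the lower bounds remain. In each case we construct a pair $G_0,G_1$ for Lemma 2.5.

*Part (i).* Take $\theta=1$, $G_0=[0]$ and
$$
G_1=(1-\pi)[0]+\pi[a],\qquad a=\zeta/2,\quad\pi=\zeta/(2\sqrt n).\tag{2.3}
$$
Then $e_2\to\zeta/2$. Also $\chi^2(G_1*\phi,\phi)=\pi^2(e^{a^2}-1)\le\pi^2$, so $e_3\le\zeta/2$. Both $\lambda_1$ and $n\int s^2dG_1$ are of order $\sqrt n$, and the lemma applies.

*Part (ii).* There is a real Schwartz function $\nu$ such that $\mathcal F\nu=0$ on $[-1,1]$ and $\int|x|^p\nu(x)dx>0$. Otherwise the tempered distribution $|x|^p$ would have its Fourier transform supported in $[-1,1]$. It would then be an entire function, which is false when $p$ is not an even integer.

Since $\int\nu=0$, we may scale $\nu$ so that its positive and negative parts $\nu_1,\nu_0$ are probability densities. Let $T^2=8\log n$, and let $G_j$ have density $T\nu_j(T\mu)$. By dominated convergence,
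$$
T^p\int s\,dG_j\to c_0\int|x|^p\nu_j(x)\,dx,\qquad\int s^2dG_j=O(T^{-2p}),\qquad e_2=O(1/T).
$$
So $\lambda_1\asymp nT^{-p}$, and $\lambda_0\le(1-\theta)\lambda_1$ for large $n$, with $\theta>0$ depending only on $p$.

The function $u=(G_1-G_0)*\phi$ has Fourier transform $\mathcal F\nu(y/T)e^{-y^2/2}$, which vanishes for $|y|\le T$. Therefore
$$
\|u\|_1\le C\{\|\mathcal Fu\|_2+\|(\mathcal Fu)'\|_2\}\le Ce^{-T^2/4}=Cn^{-2}.
$$
Hence $e_3\le n\|u\|_1\to0$, and the lemma applies.

*Part (iii).* For a finitely supported signed measure $\nu$, put
$$
\Lambda\nu(x)=\int(e^{\mu x-\mu^2/2}-1)\,d\nu(\mu),
$$
and let $\|\cdot\|$ be the norm of $L^2(\phi)$. We claim that there is a $\theta\in(0,1)$ with the following property. For all $a,\Gamma>0$, some such $\nu$ supported in $[-a,a]\setminus\{0\}$ satisfies
$$
\int s\,d\nu>\theta\int s\,d|\nu|+\Gamma\|\Lambda\nu\| .\tag{2.4}
$$

Suppose not. Then for each $\theta\in(0,1)$ there are $a,\Gamma$ for which the reverse inequality holds for all $\nu$. By the Hahn–Banach theorem, the functional $(\nu,\Lambda\nu)\mapsto\int s\,d\nu$ extends to all pairs $(\nu,f)$ with $f\in L^2(\phi)$, and remains dominated by $\theta\int s\,d|\nu|+\Gamma\|f\|$. Evaluating the extension at point masses yields a $k\in L^2(\phi)$ such that
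$$
|s(\mu)-F(\mu)|\le\theta s(\mu)\ \text{ for }|\mu|\le a,\qquad F(\mu)=\int k(x)\{\phi(x-\mu)-\phi(x)\}\,dx .
$$
The function $F$ is analytic, vanishes at zero and is positive nearby. So $F(\mu)\sim c\mu^p$ for an even integer $p\ge2$. The upper and lower limits of $s(\mu)/\mu^p$ at zero are then positive and finite, with ratio at most $(1+\theta)/(1-\theta)$. In particular, $p$ does not depend on $\theta$. Letting $\theta\to0$ shows that $s$ has even order, a contradiction.

Now take $a=\zeta/2$, any $\Gamma$, and $\nu$ as in (2.4), scaled so that $\int s\,d|\nu|=1$. Then $\|\Lambda\nu\|<1/\Gamma$. Let $\nu_1,\nu_0$ be the positive and negative parts of $\nu$. For large $n$, define the probability measures
$$
G_j=[0]+\frac{\zeta\Gamma}{2\sqrt n}\{\nu_j-\nu_j(\mathbb R)[0]\}.
$$
By (2.4), $\lambda_0\le(1-\theta)\lambda_1$ and $\zeta\Gamma\sqrt n/4\le\lambda_1\le\zeta\Gamma\sqrt n/2$. Also $n\int s^2dG_j=O(\sqrt n)$ and $\limsup e_2\le\zeta/2$. For large $n$ we have $G_0*\phi\ge\phi/2$, so
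$$
\chi^2(G_1*\phi,G_0*\phi)\le\frac{\zeta^2\Gamma^2\|\Lambda\nu\|^2}{2n}\le\frac{\zeta^2}{2n},
$$
and $e_3\le\zeta/2$. Lemma 2.5 gives $\liminf\sqrt nS^*/m\ge(1-\beta)\zeta\Gamma/(16\beta)$. Since $\Gamma$ is arbitrary and $\epsilon_0$ does not depend on it, the proof is complete. ∎

Under independence, the barrier at $\sqrt m$ is present at every sparse mean vector, and not only at a least favorable one.

**Proposition 2.3.** *Let $\Sigma$ be the identity and $\zeta\in(0,1)$. There is a $c>0$ such that the following holds for large $m$. At every $\boldsymbol\mu$ with at least $m/2$ zero coordinates and $S\le c\sqrt m$, every honest procedure rejects, in expectation, a fraction at least $(1-\beta)(1-\gamma)-\zeta$ of the true nulls. If $s$ has order $p<2$, then $c\sqrt m$ may be replaced by $cm^{1-p/4}$.*

**Proof.** Apply Lemma 2.4 with $B$ the set of true nulls, $G_0=[0]$, and $G_1$ as in (2.3) with $N$ and $\zeta/2$ in place of $n$ and $\zeta$. Then $e_1+e_2+e_3\le\zeta/2+o(1)$ and $\lambda\asymp\sqrt m$, so $\beta S_0/\lambda\le\zeta/4$ for small $c$.

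For $p<2$, let $G_1$ be uniform on $\{-a,a\}$, where $a^4=\zeta^2/(4N)$. Then $\chi^2(G_1*\phi,\phi)=\cosh(a^2)-1\le a^4$ and $\lambda\asymp m^{1-p/4}$, and the same argument applies. ∎

Thus, for even order, an honest procedure can match the oracle at every $\boldsymbol\mu$ with $S\ge C\sqrt m$. At every sparse $\boldsymbol\mu$ with $S\le c\sqrt m$, it must reject true nulls at nearly the rate $(1-\beta)(1-\gamma)$.

## 3. Results Related to the Quadratic Severity

We now take $s(\mu)=\mu^2$, the choice studied numerically by He et al. (2015), and let $\Sigma$ be any known correlation matrix. Write $\ell$ for its largest eigenvalue, so that $\ell\le D$.

### 3.1 An explicit procedure

Rank the hypotheses by any method applied to $\mathbf U$, as in Section 2.3. Put $Y_i=V_i^2-\sigma^2$, $x=\log(1/\gamma)$, and
$$
Q_k=\sum_{i>k}Y_i-\Big(\beta-\frac\epsilon2\Big)\sum_{i=1}^mY_i,\qquad\Delta_0=2\sigma^2\Big\{\sqrt x\,D+x\ell\Big(1+\frac2\epsilon\Big)\Big\}.
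$$
Let $\hat k$ be the smallest $k\in\{0,\dots,m\}$ such that $Q_j\le-\Delta_0$ for all $j$ with $k\le j<m$. Reject the first $\hat k$ hypotheses.

**Theorem 3.1.** *This procedure is honest, and $P\{\hat k>k^*(\beta-\epsilon)\}\le C(D/S)^{1/2}$.*

**Proof.** Condition on $\mathbf U$. If $\mathrm{MSP}>\beta$, then $k^*(\beta)\ge1$ and $Q_j\le-\Delta_0$ at the single index $j=k^*(\beta)-1$. At this index, $EQ_j>\epsilon S/2$.

Write $Q_j=\sum_iw_iY_i$ with $|w_i|\le1$. Diagonalizing this quadratic form gives $Q_j-EQ_j=\sum_l\{a_l(z_l^2-1)+b_lz_l\}$, with independent standard normal $z_l$ and
$$
\sum_la_l^2\le\sigma^4D^2,\qquad\max_l|a_l|\le\sigma^2\ell,\qquad\sum_lb_l^2\le4\sigma^2\ell S .
$$
With $v=\sigma^4D^2+2\sigma^2\ell S$, the Gaussian moment generating function yields
$$
\log Ee^{-t(Q_j-EQ_j)}\le\frac{vt^2}{1-2\sigma^2\ell t},\qquad0<t<1/(2\sigma^2\ell).
$$
By Chernoff's bound, as in Laurent and Massart (2000), $Q_j-EQ_j\le-2\sqrt{vx}-2\sigma^2\ell x$ has probability at most $e^{-x}=\gamma$. Moreover,
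$$
2\sqrt{vx}+2\sigma^2\ell x\le2\sigma^2\sqrt xD+2\sqrt{2x\sigma^2\ell S}+2\sigma^2\ell x\le\Delta_0+\epsilon S/2 .
$$
This proves honesty.

For $j\ge k^*(\beta-\epsilon)$ we have $EQ_j\le-\epsilon S/2$. Apply Lemma 2.3 with $k_i(z)=(\mu_i+\sqrt3\sigma z)^2-3\sigma^2$, for which one can take $\omega_i=C(D\mu_i^2+\sum_j\Sigma_{ij}^2)$. It gives $E\max_j|Q_j-EQ_j|\le C(\sqrt{DS}+D)$. If $S\ge D$ and $\Delta_0\le\epsilon S/4$, the claim follows from Markov's inequality. Otherwise $S\le CD$ and the claim is trivial. ∎

### 3.2 A lower bound for every correlation matrix

**Theorem 3.2.** *For each $\zeta\in(0,1)$ there is a $c=c(\beta,\zeta)>0$ with the following property. For every $\Sigma$, every procedure honest for that $\Sigma$, and every $\boldsymbol\mu$ with $S\le cD$,*
$$
P_{\boldsymbol\mu,\Sigma}(R\ge cD^2/\ell)\ge1-\gamma-\zeta .
$$

**Proof.** Perturb the mean by $\mathbf y\sim N_m(0,\zeta\Sigma^2/D)$. The law of $\mathbf X$ becomes $N_m(\boldsymbol\mu,\Sigma+\zeta\Sigma^2/D)$. Its Kullback–Leibler divergence from $N_m(\boldsymbol\mu,\Sigma)$ is at most $\zeta^2/4$, so the total variation distance is at most $\zeta/2$. It suffices to prove the bound $1-\gamma-\zeta/2$ in the perturbed model.

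We have $E\|\mathbf y\|^2=\zeta D$. For $t>0$,
$$
P(\|\mathbf y\|^2\le t\zeta D)\le e^{1/2}Ee^{-\|\mathbf y\|^2/(2t\zeta D)}\le e^{1/2}(1+1/t)^{-1/2}\le\sqrt{et}.
$$
Choose $t$ with $\sqrt{et}=\zeta/4$. Put $c_1=(1-\beta)t\zeta/8$, and require $c\le c_1/2$. Let $\mathcal R$ be the rejection set. With probability at least $1-\gamma-\zeta/4$, both $\|\mathbf y\|^2>t\zeta D$ and $\|(\boldsymbol\mu+\mathbf y)_{\mathcal R}\|\ge\sqrt{1-\beta}\,\|\boldsymbol\mu+\mathbf y\|$. On this event,
$$
\|\mathbf y_{\mathcal R}\|\ge\sqrt{1-\beta}\,\|\mathbf y\|-2\|\boldsymbol\mu\|\ge\tfrac12\sqrt{1-\beta}\,\|\mathbf y\|,
$$
so $\|\mathbf y_{\mathcal R}\|^2\ge2c_1D$.

The variances $v_i=\zeta(\Sigma^2)_{ii}/D$ are at most $\ell/D$. Hence, with $\Gamma=12/c_1$,
$$
\|\mathbf y_{\mathcal R}\|^2\le\Gamma\ell R/D+\sum_iy_i^2\,\mathbf 1(y_i^2>\Gamma v_i).
$$
The last sum has mean at most $3\zeta D/\Gamma$, so it exceeds $c_1D$ with probability at most $\zeta/4$. Outside this further event, $R\ge c_1D^2/(\Gamma\ell)$. Taking $c=c_1/\Gamma$ completes the proof. ∎

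**Remark 3.1.** We always have $D^2/\ell\ge D\ge\sqrt m$. Consider a single signal with $\mu_1^2=cD$. Ranking by $|U_i|$ gives $k^*(\beta-\epsilon)=1$ with probability tending to one. Yet any honest procedure makes at least $cD$ rejections with probability at least $1-\gamma-\zeta$. The condition $S\gg D$ in Theorem 3.1 therefore cannot be weakened for any sequence of correlation matrices.

## 4. Concluding Remarks

He et al. (2015) introduced the severity function to define a better oracle. We have shown that it also makes type II errors controllable without assumptions on the signals, and we have found how the cost of that control depends on the severity function and on the dependence. Weighted error rates with known weights were studied by Basu, Cai, Das and Sun (2018). Here the weights are functions of the unknown effects, and this is the source of the thresholds.

Several ingredients are borrowed.

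- Proposition 2.1 is an instance of the one-sidedness phenomenon of Donoho (1988).
- The scale $\sqrt m$ and its Frobenius-norm analogue are familiar from honest confidence balls and signal detection (Li, 1989; Ingster and Suslina, 2003; Laurent, Loubes and Marteau, 2012).
- The special role of even powers in estimating norms was found by Lepski, Nemirovski and Spokoiny (1999). It was developed by Cai and Low (2011), Collier, Comminges and Tsybakov (2020), and Han, Jiao and Mukherjee (2020). Our pairs of priors use their duality between approximation and testing.
- Fourier estimators similar to that of Lemma 2.1 were used by Jin (2008) to estimate the proportion of non-nulls.
- The split into $\mathbf U$ and $\mathbf V$ goes back at least to Nemirovski (2000) and is now called data fission (Leiner, Duan, Wasserman and Ramdas, 2025).
- Mehler's formula was applied to correlated test statistics by Efron (2010) and Azriel and Schwartzman (2015).

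The works on norms estimate a single functional of independent observations. The present problem requires relative accuracy, over all mean vectors and under dependence, for a loss that depends on the selection. To our knowledge, the honest and efficient control of type II errors, its critical values, and the characterization in Theorem 2.1 are new.

The results have limits. We assume Gaussian statistics with known variances and a known bound on the mean squared correlation. When $\Sigma$ is unknown, the comparison is with interval rules only. The comparison with arbitrary rankings requires $\Sigma$ and gives up an arbitrarily small fraction of the sample. The constants in Section 2 are not optimized, so Section 3.1 is the version ready for computation, and we have not studied its numerical performance. Finally, the false discovery rate of these lists is not controlled at a preset level: when the signals are weak, any list that captures most of the severity must contain many nulls.

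## References

Azriel, D., Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* 110.

Basu, P., Cai, T. T., Das, K., Sun, W. (2018). Weighted false discovery rate control in large-scale multiple testing. *J. Amer. Statist. Assoc.* 113.

Benjamini, Y., Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cai, T. T., Sun, W. (2017). Optimal screening and discovery of sparse signals with applications to multistage high throughput studies. *J. R. Stat. Soc. B* 79.

Collier, O., Comminges, L., Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26.

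Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Duncan, D. B. (1965). A Bayesian approach to multiple comparisons. *Technometrics* 7.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *J. Amer. Statist. Assoc.* 105.

Han, Y., Jiao, J., Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

He, L., Sarkar, S. K., Zhao, Z. (2015). Capturing the severity of type II errors in high-dimensional multiple testing. *J. Multivariate Anal.* 142.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jeng, X. J., Hu, Y., Sun, Q., Li, Y. (2024). Weak signal inclusion under dependence and applications in genome-wide association study. *Ann. Appl. Stat.* 18.

Jeng, X. J., Zhang, T., Tzeng, J.-Y. (2019). Efficient signal inclusion with genomic applications. *J. Amer. Statist. Assoc.* 114.

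Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* 70.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Laurent, B., Loubes, J.-M., Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.

Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Leiner, J., Duan, B., Wasserman, L., Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

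Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738. Springer.

Sun, W., Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.
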